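\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}

\title{Mutual Information Constraints and the Number of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ nodes that hold Gaussian samples and write on a public blackboard, with a budget $J$ on the mutual information between the samples and the transcript. We ask how much the number of nodes matters once $J$ is fixed. For a nonnegative $s$-sparse mean in $\mathbb{R}^d$, we find the asymptotic minimax risk, with its exact preconstant, as a function of both $J$ and $n$. The risk is $sd/(eJ)$ while $\log n\ll J/d$. It then decreases along an explicit curve, and stops decreasing at $\log n=4J/s$, where it equals $s^2\log^2(d/s)/(8J)$. The converse rests on two sharp distributed data processing inequalities that hold for any number of rounds. The matching protocols use one round.
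\end{abstract}

\section{Introduction}

In this work, we consider $n$ nodes with independent samples $X_i\sim\mathcal{N}(\theta,I_d)$, whose communication transcript $\Pi$ must satisfy $I_\theta(X_1,\ldots,X_n;\Pi)\le J$. Barnes and \"Ozg\"ur \cite{bo} showed that the Fisher information of $\Pi$ has trace at most $2J$. They deduced that the minimax squared error over a cube is at least about $d^2/(2J)$. This bound does not involve $n$, and additive noise channels attain it once $n\gg J/d$, so further nodes are of no use. We ask whether this is a property of mutual information constraints or only of the cube.

Our main result answers the question for sparse means. Let $g(x)=e^x-1-x$ and
\begin{equation}\label{eq:psi}
\psi(y)=\max_{x>0}\,x^2e^{-yg(x)} .
\end{equation}
Under mild asymptotic conditions, we show that the minimax risk for nonnegative $s$-sparse vectors is
$$(1+o(1))\,\frac{s}{2u}\,\psi\!\left(\frac{J}{du}\right),\qquad u=\min\left\{\log n,\frac{4J}{s}\right\}.$$
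At a fixed budget, more nodes can therefore reduce the dependence on the dimension from linear to polylogarithmic, and the formula says how many nodes this takes. The gain comes from the Gaussian tails. A node can report a coordinate only when it exceeds a very high threshold. Zero coordinates then almost never cause a report, and so they use almost none of the budget.

Lower bounds for distributed sparse estimation go back to Shamir \cite{shamir} and Braverman et al.\ \cite{braverman}; see also \cite{acharya}. They say that $B$ bits leave a risk of order at least $sd/B$, with unspecified constants. The argument in \cite{braverman}, which is the closest to ours, passes through the mutual information after truncating the Gaussians. We find the exact constant in that information bound, and we show that the order $sd/J$ fails when $\log n\gg J/d$. Kazemi and Jog \cite{kazemi} recently studied the information cost of testing between two distributions on a finite alphabet in the same model.

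Our protocols build on known ideas. High thresholds were used for support recovery with sublinear communication in \cite{amiraz}, and for correlation estimation in \cite{hadar}. Running Wald's sequential test \cite{wald} on each coordinate is familiar from adaptive sensing \cite{malloy}. To our knowledge, neither the tradeoff with $n$ nor the constants at its two ends were known.

We prove the two data processing inequalities in Section \ref{sec:bounds} and the main result in Section \ref{sec:est}. In the last section we compare them with the bounds of \cite{bo} and \cite{braverman}.

\section{Preliminaries}

Let $P_\theta=\mathcal{N}(\theta,I_d)$; other variances follow by scaling. Logarithms are natural. We use the blackboard model of \cite{bo}, in which the nodes speak in turn for finitely many rounds, and each message is drawn from a channel that depends on the sender's sample and on all earlier messages. Grouping the factors by sender, the transcript has a conditional density
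\begin{equation}\label{eq:prod}
p(\pi|x_1,\ldots,x_n)=\prod_{i=1}^n f_{i,\pi}(x_i).
\end{equation}
We call any channel of this form a \emph{product channel}. The law $Q_\theta$ of $\Pi$ has density $q_\theta(\pi)=\prod_i\E_\theta f_{i,\pi}$. Write $P^f$ for the distribution proportional to $f\,dP$. Given $\Pi=\pi$, the samples are independent with laws $P_\theta^{f_{i,\pi}}$. Hence $I_\theta:=I_\theta(X_1,\ldots,X_n;\Pi)$ satisfies
$$I_\theta=\E_\theta D_\theta(\Pi),\qquad D_\theta(\pi)=\sum_{i=1}^n\KL\big(P_\theta^{f_{i,\pi}}\big\|P_\theta\big).$$

For a set $A$ of coordinates, let $X^A$ collect those coordinates of all the samples. If $\theta$ is fixed outside $A$, then integrating out the other coordinates in \eqref{eq:prod} gives a product channel from $X^A$ to $\Pi$. For disjoint sets $A_l$, independence gives the direct sum inequality (cf.\ \cite{garg})
\begin{equation}\label{eq:sum}
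\sum_l I_\theta(X^{A_l};\Pi)\le I_\theta .
\end{equation}

Recall Talagrand's inequality \cite{talagrand}: for any distribution $P'$ there is a coupling of $X\sim P_\theta$ and $X'\sim P'$ with
\begin{equation}\label{eq:T2}
\E\|X-X'\|_2^2\le 2\,\KL(P'\|P_\theta).
\end{equation}
Let $\bar\Phi$ be the standard Gaussian tail function. Its hazard rate is increasing, and it lies between $z$ and $z+1/z$ at $z>0$. Thus for $\tau\ge1$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:tail}
\theta\left(\tau-\tfrac12\right)\le\log\frac{\bar\Phi(\tau-\theta)}{\bar\Phi(\tau)}\le\theta(\tau+1).
\end{equation}

Finally, we record some facts about $g$ and $\psi$. Comparing power series gives $g'(x)/g(x)\ge\max\{1,2/x\}$ for $x>0$. Therefore $g(x)/x^2$ is increasing, and for $0<\gamma<1$,
\begin{equation}\label{eq:shrink}
g((1-\gamma)x)\le e^{-\gamma(1+x)/2}g(x).
\end{equation}
The maximizer $x=x(y)$ in \eqref{eq:psi} is unique and satisfies
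\begin{equation}\label{eq:foc}
yx(e^x-1)=2,\quad yg(x)\le1,\quad \frac{x^2}{e}\le\psi(y)\le x^2 .
\end{equation}
The function $\psi$ is decreasing. Substituting $x/\sqrt y$ for $x$ in \eqref{eq:psi} shows that $y\psi(y)$ is increasing. From \eqref{eq:foc},
\begin{equation}\label{eq:ends}
\psi(y)\sim\frac{2}{ey}\ \ (y\to\infty),\quad \psi(y)\sim\log^2\frac1y\ \ (y\to0).
\end{equation}

\section{Two Data Processing Bounds}\label{sec:bounds}

Our first bound depends on $n$ and charges only the information spent under the null hypothesis.

\begin{thm}\label{thm1}
Let $d=1$, $n\ge2$, $0<\delta\le1/8$ and $x=\delta\sqrt{2\log n}$. For every product channel there is a distribution $\tilde Q$, within total variation distance $(2\log n)^{-1/2}$ of $Q_\delta$, such that
$$\KL(Q_0\|\tilde Q)\le e^{\eta(1+x)}\,\frac{g(x)}{\log n}\,I_0 .$$
Here $\eta=C(\sqrt\delta+1/n)$ for an absolute constant $C$.
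\end{thm}

Note that $g(x)/\log n\sim\delta^2$ as $x\to0$, which agrees with the constant $2$ in the Fisher information bound of \cite{bo}.

\begin{proof}
Let $t=\sqrt{2\log n}$. Define $\tilde P$ by
$$\frac{d\tilde P}{dP_0}(z)=W(z)=\frac1Z\exp\left(\delta\min\{z,t+\delta\}-\frac{\delta^2}{2}\right),$$
where $Z$ normalizes. We have $ZW\le dP_\delta/dP_0$, with equality below $t+\delta$. So the total variation distance between $\tilde P$ and $P_\delta$ is at most $1-Z\le\bar\Phi(t)\le\min\{\frac1{nt},\frac1{2n}\}$. Let $\tilde Q$ be the law of $\Pi$ when all samples are drawn from $\tilde P$. It is within $1/t$ of $Q_\delta$.

By \eqref{eq:prod}, $d\tilde Q/dQ_0=\prod_i r_i$ with $r_i(\pi)=\int W\,dP_0^{f_{i,\pi}}$. Each $r_i$ is the likelihood ratio obtained by changing only the law of $X_i$, so $\E_0r_i=1$. Since $g(\log r)=r-1-\log r$,
$$\KL(Q_0\|\tilde Q)=\sum_{i=1}^n\E_0\,g(\log r_i).$$
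It remains to show that if $D=\KL(P'\|P_0)$ and $r=\int W\,dP'$, then
\begin{equation}\label{eq:single}
g(\log r)\le e^{\eta(1+x)}\,\frac{2g(x)}{t^2}\,D .
\end{equation}
We will use that $\delta^2\le2g(x)/t^2$ and $1/Z\le e^{1/n}$.

Take the coupling in \eqref{eq:T2}. Put $U=\min\{X,t+\delta\}$, $U'=\min\{X',t+\delta\}$ and $\Delta=U'-U$. Then $\E\Delta^2\le2D$ and $r=\E[W(X)e^{\delta\Delta}]$.

Suppose first that $r\le1$. Jensen's inequality gives $\log r\ge\delta\,\E[W(X)\Delta]$, so by Cauchy--Schwarz,
$$g(\log r)\le\tfrac12\log^2r\le\delta^2\,\E[W(X)^2]\,D\le Z^{-2}e^{\delta^2}\delta^2D.$$
This proves \eqref{eq:single} in this case.

Now suppose that $r>1$. Let $K=(1+x)/\sqrt\delta$ and $r'=\E[W(X)\exp(\delta\Delta1_{X\le K})]$. The map $r\mapsto g(\log r)$ is convex, so
$$g(\log r')\le\E[W(X)g(\delta\Delta)1_{X\le K}].$$
On the event $X\le K$, Taylor's formula gives
\begin{align*}
W(X)g(\delta\Delta)&\le\frac{\delta^2\Delta^2}{Z}\int_0^1(1-w)e^{\delta(1-w)U+\delta wU'}dw\\
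&\le\frac{e^{\delta K+\delta^2}}{Z}\,\frac{g(x)}{t^2}\,\Delta^2 ,
\end{align*}
because $\int_0^1(1-w)e^{wx}dw=g(x)/x^2$. Thus \eqref{eq:single} holds for $r'$. Since $K^2/4\ge1+x+1/(8\delta)$, we also have
\begin{align*}
|r-r'|&\le\delta\|W\|_\infty\,\E[|\Delta|1_{X>K}]\\
&\le\delta Z^{-1}e^{x+1}\sqrt{2D}\,e^{-K^2/4}=O(\delta^2\sqrt D).
\end{align*}
The function $\sqrt{g(\log\max\{r,1\})}$ is $1$-Lipschitz, because $g(\log r)\ge\frac12(1-1/r)^2$ for $r\ge1$. Hence
$$\sqrt{g(\log r)}\le\sqrt{g(\log r')}+O(\delta^2\sqrt D),$$
and \eqref{eq:single} follows after increasing $C$.
\end{proof}

For fixed $\delta$, Theorem \ref{thm1} becomes empty as $n\to\infty$. Our second bound limits what any number of nodes can do. It charges the information spent under the true parameter.

\begin{thm}\label{thm2}
Fix a product channel, $\theta_0\in\mathbb{R}^d$ and $\lambda>0$. There is a probability density $q_*$ such that for every $\theta\in\mathbb{R}^d$ and $Q_\theta$-almost every $\pi$,
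$$\log\frac{q_\theta(\pi)}{q_*(\pi)}\le\frac{1+\lambda}{2}\|\theta-\theta_0\|_2^2+\frac{D_\theta(\pi)}{\lambda}.$$
\end{thm}

\begin{proof}
Let $X\sim P_\theta$ and $S\sim\mathcal{N}(\lambda\theta,\lambda I_d)$ be independent, and let $\nu_\theta$ be the law of $G=X+S$. The conditional law of $X$ given $G$ is
$$\mathsf{K}(\cdot|G)=\mathcal{N}\left(\frac{G}{1+\lambda},\frac{\lambda}{1+\lambda}I_d\right),$$
which does not depend on $\theta$. Define
$$q_*(\pi)=\int\prod_{i=1}^n\mathsf{K}f_{i,\pi}\;d\nu_{\theta_0}.$$
This is the density of the transcript when a single $G\sim\nu_{\theta_0}$ is drawn and the nodes receive independent samples from $\mathsf{K}(\cdot|G)$. Changing measure to $\nu_\theta$ and applying Jensen's inequality,
\begin{equation}\label{eq:dv}
\log q_*(\pi)\ge-\KL(\nu_\theta\|\nu_{\theta_0})+\sum_{i=1}^n\int\log\mathsf{K}f_{i,\pi}\,d\nu_\theta ,
\end{equation}
where $\KL(\nu_\theta\|\nu_{\theta_0})=\frac{1+\lambda}{2}\|\theta-\theta_0\|_2^2$.

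Fix $f=f_{i,\pi}$. Couple $X'\sim P_\theta^f$ with $X$ as in \eqref{eq:T2}, independently of $S$, and let $\nu'$ be the law of $X'+S$. Then $d\nu'/d\nu_\theta=\mathsf{K}f/\E_\theta f$. By joint convexity of the divergence,
\begin{align}
\log\E_\theta f&-\int\log\mathsf{K}f\,d\nu_\theta=\KL(\nu_\theta\|\nu')\nonumber\\
&\le\frac{\E\|X-X'\|_2^2}{2\lambda}\le\frac{\KL(P_\theta^f\|P_\theta)}{\lambda}.\label{eq:harnack}
\end{align}
Summing over $i$ and substituting in \eqref{eq:dv} completes the proof.
\end{proof}

Inequality \eqref{eq:harnack} is a known consequence of Borell's reverse hypercontractivity \cite{borell}. Liu and \"Ozg\"ur \cite{liu} used reverse hypercontractivity to obtain square-root bounds for a single relay. The additional step here is to share one hidden variable $G$ among all the nodes, so that the change of mean is paid for once rather than $n$ times.

\begin{cor}\label{cor1}
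Let $\theta$ have any prior with $V=\E\|\theta-\E\theta\|_2^2<\infty$. For every blackboard protocol with $\E I_\theta\le J$,
$$I(\theta;\Pi)\le\frac V2+\sqrt{2VJ}.$$
\end{cor}

\begin{proof}
Take $\theta_0=\E\theta$, use $I(\theta;\Pi)\le\E\log(q_\theta(\Pi)/q_*(\Pi))$, and optimize over $\lambda$.
\end{proof}

\section{Distributed Sparse Estimation}\label{sec:est}

Let $\Theta$ be the set of vectors in $[0,1]^d$ with at most $s$ nonzero coordinates. Define
$$R(n,J)=\inf\ \sup_{\theta\in\Theta}\E_\theta\|\hat\theta(\Pi)-\theta\|_2^2,$$
where the infimum is over all estimators and all $n$-node blackboard protocols with $\sup_{\theta\in\Theta}I_\theta\le J$. We write
\begin{gather*}
L=\log\frac ds,\qquad a=\frac Jd,\qquad b=\frac Js,\\
u=\min\{\log n,4b\},\qquad y=\frac au,\qquad\rho=\frac{\psi(y)}{2u}.
\end{gather*}
We consider any sequence of values $(d,s,n,J)$ along which
\begin{itemize}
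\item[(i)] $d/s\to\infty$;
\item[(ii)] $\rho\to0$;
\item[(iii)] $n\rho/L^k\to\infty$ for every fixed $k$.
\end{itemize}
The sparsity $s$ may be fixed or growing. Condition (ii) says that the error per nonzero coordinate is below the noise level. Condition (iii) says that the error exceeds the unconstrained risk, which has order $sL/n$, by more than any power of $L$.

\begin{thm}\label{thm3}
Under conditions (i)--(iii),
$$R(n,J)=(1+o(1))\,s\rho .$$
This risk is attained by a sequential protocol in which each node speaks once.
\end{thm}

By \eqref{eq:ends}, the theorem contains three regimes:
$$R(n,J)\sim\begin{cases}
\dfrac{sd}{eJ}, & \log n\ll\dfrac Jd,\\[2ex]
\dfrac{s\log^2\big((d/J)\log n\big)}{2\log n}, & \dfrac Jd\ll\log n\le\dfrac{4J}{s},\\[2ex]
\dfrac{s^2\log^2(d/s)}{8J}, & \log n\ge\dfrac{4J}{s}.
\end{cases}$$
It also gives the exact crossover when $\log n$ has order $J/d$. For example, if $s=1$ and $J=\log^3d$, then quasi-polynomially many nodes attain risk $(1+o(1))/(8\log d)$.

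In the proofs, $\gamma>0$ is a small constant that is sent to zero last. We pass to subsequences freely.

\subsection{Lower Bound When $u=\log n$}

We may assume that the estimator has worst-case risk at most $s\rho$. Let $x=x(y)$ and $\delta=(1-\gamma)x/\sqrt{2u}$. By \eqref{eq:foc}, $(1-\gamma)^2\rho\le\delta^2\le e\rho\to0$.

Draw a uniform set $A$ of $s-1$ coordinates and a uniform $j\notin A$. Put $\theta^0=\delta1_A$ and $\theta^1=\theta^0+\delta e_j$, both of which lie in $\Theta$. Let $\Pp^0$ and $\Pp^1$ be the corresponding laws of $(A,j,\Pi)$, and let $\mathcal{E}=\{\hat\theta_j\le\gamma\delta\}$. By Markov's inequality and \eqref{eq:sum},
\begin{gather*}
\Pp^0(\mathcal{E}^c)\le\frac{s\rho}{\gamma^2\delta^2(d-s+1)}=o(1),\\
\E\, I_{\theta^0}(X^{\{j\}};\Pi)\le\frac{J}{d-s+1}=(1+o(1))a .
\end{gather*}
Apply Theorem \ref{thm1} to coordinate $j$ for each value of $(A,j)$. This gives a law $\tilde\Pp$ within total variation distance $o(1)$ of $\Pp^1$ such that, by \eqref{eq:shrink}, eventually
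$$\KL(\Pp^0\|\tilde\Pp)\le e^{o(1+x)}\,y\,g((1-\gamma)x)\le yg(x)\le1 .$$
Data processing on the indicator of $\mathcal{E}$ now gives $\tilde\Pp(\mathcal{E})\ge(1-o(1))e^{-yg(x)}$, and the same bound holds for $\Pp^1(\mathcal{E})$. Given $\theta^1$, the index $j$ is uniform on its support. The average risk at $\theta^1$ is therefore at least
$$s(1-\gamma)^2\delta^2\,\Pp^1(\mathcal{E})\ge(1-o(1))(1-\gamma)^4s\rho .$$

\subsection{Lower Bound When $u=4b$}

Here $y=e^{-L}/4$, so $\rho\sim L^2/(8b)$. Take $s$ disjoint blocks of $m=\lfloor d/s\rfloor$ coordinates. Set
$$\ell=\log m,\qquad\delta^2=\frac{\ell^2}{4b}\to0,\qquad\lambda=\frac{4b}{\ell}.$$
Under our prior, each block independently has one entry equal to $\delta$, in a uniform position, and all other entries are zero.

Fix a block and reveal $\theta$ outside it, which can only lower the Bayes risk. Let $j$ be the position within the block. Write $q_j$ and $D_j$ for the transcript density and the pointwise information of the product channel from this block, and let $\bar q$ be the average of the $q_j$. The posterior probability of the true position is $\omega=q_j(\Pi)/(m\bar q(\Pi))$. The expected sum of the squared posterior probabilities is $\E\omega$, so the Bayes risk of the block is $\delta^2(1-\E\omega)$.

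Apply Theorem \ref{thm2} with $\theta_0=0$. Since $\lambda\delta^2=\ell$, on the event $D_j(\Pi)\le2(1-\gamma)b$ we get
$$\omega\le\frac{q_*(\Pi)}{\bar q(\Pi)}\,e^{\delta^2/2-\gamma\ell/2}.$$
The ratio $q_*/\bar q$ has mean at most one. Using Markov's inequality on the complementary event,
$$\E\omega\le\frac{\E D_j(\Pi)}{2(1-\gamma)b}+o(1).$$
By \eqref{eq:sum}, the average of $\E D_j(\Pi)$ over the blocks and the revealed values is at most $b$. The total Bayes risk is thus at least
$$s\delta^2\left(1-\frac1{2(1-\gamma)}-o(1)\right)=(1-O(\gamma)-o(1))\,\frac{sL^2}{8b}.$$

\subsection{Reduction of the Upper Bound to a Scalar Test}

Dividing $J$ by $k\ge1$ multiplies $\rho$ by a factor in $[1,k]$, by the monotonicity of $\psi(y)$ and $y\psi(y)$. So it suffices to attain risk $(1+O(\gamma))s\rho$ with information $(1+O(\gamma))J$.

We treat the coordinates independently and in parallel, so that their information costs add. For a scalar mean $\theta\in[0,1]$, we will construct a test that uses at most $n/2$ nodes and either \emph{flags} or \emph{discards} the coordinate. Writing $\iota(\theta)$ for its information cost, we require
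\begin{itemize}
\item[(a)] $\theta^2\,\Pp_\theta(\text{discard})\le(1+O(\gamma))\rho$ for all $\theta\in[0,1]$;
\item[(b)] $\Pp_0(\text{flag})\le e^{-L}$;
\item[(c)] $d\,\iota(0)+s\sup_\theta\iota(\theta)\le(1+O(\gamma))J$.
\end{itemize}

A discarded coordinate is estimated by zero. For a flagged coordinate, $\lceil1/(\gamma\rho)\rceil\le n/2$ fresh nodes send their values with added $\mathcal{N}(0,1)$ noise, and we average. Each such message costs less than one nat, and the average has squared error at most $2\gamma\rho$.

By (b), at most $2s$ coordinates are flagged in expectation. This step therefore adds $O(\gamma s\rho)$ to the risk and $O(s/(\gamma\rho))$ to the information. The latter is $o(J)$, because $y\ge e^{-L}/4$ implies
$$b\rho=\tfrac12e^Ly\psi(y)\ge\tfrac18\psi(e^{-L}/4)\to\infty .$$
Hence (a)--(c) prove the upper bound.

Both of our tests use the same messages. Given $v\to\infty$, define $\tau\sim\sqrt{2v}$ by $\bar\Phi(\tau)=e^{-v}$. A \emph{query at level $v$} asks a fresh node for the bit $1\{X>\tau\}$. This bit equals one with probability $p=\bar\Phi(\tau-\theta)\ge e^{-v}$, so its entropy is at most $p\log(e/p)\le p(v+1)$. By the chain rule, the total cost of the queries at level $v$ is at most
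\begin{equation}\label{eq:cost}
(v+1)\,\E_\theta[\text{number of ones at level }v].
\end{equation}

\subsection{The Test When $u/b\to0$}

In this case $u=\log n$. We use the single level $v=\log(n\rho/L^2)\le u$, which satisfies $v\sim\log(n\rho)$ by (iii). Put $y'=a/v$. We claim that
\begin{equation}\label{eq:same}
\frac{\psi(y')}{2v}\sim\rho .
\end{equation}
If $v/u\to1$, this follows from the monotonicity of $\psi(y)$ and $y\psi(y)$. Otherwise $1/\rho$ is exponentially large in $u$. Since $1/\rho\le2u(1+y)/\psi(1)$, we then have $y'\ge y\to\infty$, and both sides of \eqref{eq:same} are asymptotic to $1/(ea)$.

Let $x=x(y')$, so that $x^2=o(v)$ by \eqref{eq:foc}, \eqref{eq:same} and (ii). Define
\begin{gather*}
p_0=e^{-v},\qquad c=p_0\,\frac{e^x-1}{x},\qquad h=\frac{y'g(x)}{x},\\
N=\left\lceil\frac{2(L+1)}{x\tanh(x/4)}\right\rceil .
\end{gather*}
Then $p_0<c\to0$, $hx\le1$ and $c/h\le p_0xe^{2x}\to0$.

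Make queries $Y_1,Y_2,\ldots$ and track $S_m=\sum_{i\le m}(Y_i-c)$. Discard as soon as $S_m\le-h$, and flag as soon as $N$ ones have appeared. The number $M$ of queries is at most $(N+h)/c$. By \eqref{eq:foc}, $N+h=O(L(1+y'))$. Also $\rho a=y\psi(y)/2\le1/e$. Therefore $M=O(e^vL(1+a))=O(n/L)$, and there are enough nodes.

\emph{Proof of (a).} Let $z=\theta(\tau-\frac12)$, so that $p\ge p_0e^z$ by \eqref{eq:tail}. Set $r=x+2(z-x)/(hx)$. We show that
\begin{equation}\label{eq:miss}
\Pp_\theta(\text{discard})\le e^{-rh}=e^{-y'g(x)}e^{-2(z/x-1)} .
\end{equation}
This is trivial if $r\le0$, so let $r>0$. The function $F(r)=\log\int_0^1e^{-rw}dw$ is convex, and \eqref{eq:foc} gives $F'(x)=-hx/2$. Hence $z+F(r)\ge x+F(x)$, which implies $p(1-e^{-r})\ge rc$. It follows that $\E_\theta e^{-r(Y_i-c)}\le1$. So $e^{-rS_m}$ is a supermartingale, and its maximal inequality gives \eqref{eq:miss}.

The function $z^2e^{-2(z/x-1)}$ is maximized over $z\ge0$ at $z=x$. Thus
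$$\theta^2\,\Pp_\theta(\text{discard})\le\frac{\psi(y')}{(\tau-\frac12)^2}\sim\rho .$$

\emph{Proof of (b).} Flagging requires $N$ ones among at most $(N+h)/c$ queries. The Chernoff bound with parameter $x/2$ gives
\begin{align*}
\log\Pp_0(\text{flag})&\le-\frac{Nx}{2}+\frac{(N+h)x}{e^{x/2}+1}\\
&\le-\frac{Nx}{2}\tanh\frac x4+\frac{hx}{2}\le-L .
\end{align*}

\emph{Proof of (c).} Since $S_M\ge-h-c$, Wald's identity gives $(c-p_0)\E_0M\le h+c$. The expected number of ones under $\theta=0$ is therefore
$$p_0\,\E_0M\le\frac{(h+c)x}{g(x)}=(1+o(1))y',$$
and \eqref{eq:cost} gives $\iota(0)\le(1+o(1))a$.

For every $\theta$ we have $\iota(\theta)\le(v+1)N$. If $y'\ge e^{-L/2}$, this is $O(L(v+a))=O(Lae^{L/2})=o(b)$. If $y'<e^{-L/2}$, then $x$ is at least a constant multiple of $L$, so $N=O(1)$ and $\iota(\theta)=O(u)=o(b)$. This proves (c).

\subsection{The Test When $u/b$ Is Bounded Below}

Now $y$ has order $e^{-L}$. So $\rho\sim L^2/(2u)$, and $u\gg L^2$ by (ii). Choose levels $v_0<\cdots<v_K=u$ in geometric progression with ratio $1+\gamma$, where $K=\lceil\log4/\log(1+\gamma)\rceil$. Then $v_0\le u/4\le b$.

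Draw a public uniform variable $\xi\in[0,1]$, which costs no information. Run the levels satisfying $\xi\le b/v_k$ in increasing order. At level $v_k$, make up to $n_k=\lfloor e^{v_k-L}/L\rfloor$ queries. Stop and flag at the first one, and discard if no one appears. This uses at most $(K+1)e^{u-L}=o(n)$ nodes.

Under $\theta=0$, a one appears with probability at most $(K+1)e^{-L}/L$. This gives (b), and by \eqref{eq:cost} it gives $\iota(0)=o(be^{-L})=o(a)$.

For $\theta\in(0,1]$, let $w=L^2/(2\theta^2)$ and $z_k=\theta\sqrt{2v_k}=L\sqrt{v_k/w}$. By \eqref{eq:tail}, the expected number of ones in $n_k$ queries at level $v_k$ is
$$\exp\big((1+o(1))z_k-(1+o(1))L\big),$$
uniformly in $\theta$. Call a level \emph{weak} if $v_k\le(1-\gamma)w$ and \emph{strong} if $v_k\ge(1+\gamma)w$. When it is run, a weak level produces a one with probability $o(1)$. A strong level fails to produce a one with probability at most $\exp(-e^{\gamma z_k/4})$. This failure probability is $o(1)$, and its product with $\theta^2=z_k^2/(2v_k)$ is $o(\rho)$.

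\emph{Proof of (a).} If no level is strong, then $u<(1+\gamma)w$, so $\theta^2\le(1+\gamma)L^2/(2u)$. Otherwise let $v_k$ be the first strong level. If $k=0$, this level is never excluded by $\xi$. If $k>0$, then $v_k\le(1+\gamma)^2w$, and its exclusion contributes at most
$$\theta^2\left(1-\frac{2b\theta^2}{(1+\gamma)^2L^2}\right)_+\le\frac{(1+\gamma)^2L^2}{8b}\le\frac{(1+\gamma)^2L^2}{2u}.$$
Its failure when run contributes $o(\rho)$.

\emph{Proof of (c).} If all levels are weak, then $\iota(\theta)=o(b)$. Otherwise let $v_k$ be the first level that is not weak. The level $v_{k+3}$ is strong if it exists. So outside an event of probability $o(1)$, a one can appear only when $\xi\le b/v_k$, and only at a level at most $(1+\gamma)^3v_k$. The test stops at the first one, so \eqref{eq:cost} gives
$$\iota(\theta)\le\frac b{v_k}\big((1+\gamma)^3v_k+1\big)+o(u)=(1+O(\gamma))b .$$
This completes the proof of Theorem \ref{thm3}. \hfill$\qed$

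For signed sparse vectors in $[-1,1]^d$, the lower bound holds unchanged. For the upper bound, run each test on both $X$ and $-X$. A negative mean makes ones rarer, so the bounds on $\iota(0)$ also cover it. The cost at most doubles, and the risk lies between $(1-o(1))s\rho$ and $(2+o(1))s\rho$. We do not claim the exact constant in the signed case.

\section{Relation to Fisher Information and Communication Bounds}

\subsection{Earlier Bounds}

Applying Corollary 3 of \cite{bo} on an $s$-dimensional face gives a lower bound of about $s^2/(2J)$ for every $n$. Theorem \ref{thm3} shows that this is too small by a factor $L^2/4$ even with unlimited nodes, and by a factor $2d/(es)$ when $\log n\ll J/d$.

Theorem 3.1 of \cite{braverman} considers two sample distributions with $\mu_1\le c\mu_0$ and single-sample strong data processing constant $\beta$. It bounds the squared Hellinger distance between their transcripts by $O((c+1)\beta I_0)$. To apply it to $n$ Gaussian samples, one truncates near $\sqrt{2\log n}$, which gives $c\approx e^x$ and $\beta=O(\delta^2)$. This already has the exponential order in $x$ of Theorem \ref{thm1}. Our bound replaces it by the exact factor $2\delta^2g(x)/x^2$, which is what determines $\psi$ and the constant $1/e$.

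The protocols above show that the growth in $n$ is not an artifact of truncation. In particular, a lower bound of order $sd/J$ cannot hold uniformly in the number of nodes.

This is consistent with the known bounds for bits. A protocol that writes at most $B$ bits hears from at most $B$ nodes. After relabeling, it is a protocol with $n=B$ and $J=B\log2$. If $B/\log B\gg d$, it lies in the first regime of Theorem \ref{thm3}, and its risk is at least $(1-o(1))\,sd/(eB\log2)$.

\subsection{Optimality of Corollary \ref{cor1}}

The divergence bound in Theorem 2 of \cite{bo} compares two parameter values, and it uses the information along the whole segment between them. Corollary \ref{cor1} allows any prior and uses only the information on its support. We close by showing that, over all dimensions and numbers of nodes, it is exactly tight for every $V,J>0$.

Let $\alpha\to0$, and set
\begin{gather*}
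\delta=\sqrt{V/\alpha},\qquad t=\sqrt{2J/\alpha},\qquad \Lambda=\delta t+\delta^2/2,\\
d=\lfloor e^{\Lambda-\sqrt\Lambda}\rfloor,\qquad n=\lceil t/\bar\Phi(t)\rceil .
\end{gather*}
Let $\theta=0$ with probability $1-\alpha$, and otherwise let $\theta=\delta e_j$ with $j$ uniform. The variance of this prior is at most $V$. The first node that has a coordinate above $t+\delta$ announces the index of its first such coordinate, and the protocol stops.

The nonzero coordinate stays below the threshold at all nodes with probability at most $e^{-t}$. Some zero coordinate exceeds it with probability at most $nd\,\bar\Phi(t+\delta)\le2te^{-\sqrt\Lambda}$, which decays faster than any power of $\alpha$. The transcript takes at most $nd+1$ values. Its entropy is therefore $o(1)$ when $\theta=0$, and at most $\log n+O(1)=t^2/2+O(\log t)$ when $\theta=\delta e_j$. Hence $\E I_\theta\le J+o(1)$. By Fano's inequality,
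$$I(\theta;\Pi)\ge\alpha(1-o(1))\log d=\frac V2+\sqrt{2VJ}-o(1).$$

\end{document}
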